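# One Bit of Memory Suffices for the Inconsistency of Incomplete Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can stop with probability one while a decoder applied to it never stops. Welleck et al. (2020) proved this for recurrent language models, whose tokens must all depend on one another, and for every decoder that discards the least likely token. Their proof combines a network of more than $|V|$ hidden units, where $V$ is the vocabulary, with an analytic lemma on bounded hidden states. We give a proof that uses one binary hidden unit and no lemma. The unit only exchanges the probabilities of two ordinary tokens, so the termination probability is constant and the sequence length is exactly geometric. The dependence between any two positions follows from a single comparison of probabilities.

## 1 Introduction

Text is usually generated from a neural language model by a rule that ignores unlikely tokens, such as greedy search, beam search, top-$k$ sampling (Fan et al., 2018), or nucleus sampling (Holtzman et al., 2020). Such a rule can destroy *consistency*, the property that all probability lies on finite sequences (Booth and Thompson, 1973; Chen et al., 2018). The main theorem of Welleck et al. (2020, Theorem 3.4) shows that the failure can be total: there is a consistent recurrent language model on which these decoders run forever.

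Their idea, which we keep, is to rank the termination token last after every prefix. They implement it with a block-structured $\tanh$ network that has a hidden coordinate for each token and a further block with sign-constrained weights. The ranking comes from tracking signs through the recurrence. The termination probability varies with the hidden state, so consistency needs a separate lemma, proved with Hölder's inequality and an estimate of the softmax normalizer. Dependence between tokens is justified by noting that earlier tokens affect the logits.

We know of no other proof in the literature. Choi et al. (2023) restate the theorem and cite the original argument. Du et al. (2023) generalize the consistency lemma and illustrate it with bigram and one-unit examples, which concern the consistency of the model itself.

In this paper, we make the memory of the model irrelevant to termination. Our model favors a token $b$ until a token $a$ appears, and favors $a$ from then on. The termination probability never changes, which removes both the sign argument and the lemma. The switch is permanent, which gives a direct proof of pairwise dependence. The model is a two-state probabilistic automaton. Encoding automata in recurrent networks goes back to Minsky (1954), and Svete and Cotterell (2023) treat the probabilistic case with log-probabilities as output weights, as we do. None of these earlier results is needed in our proof.

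## 2 Background

We use the setting of Welleck et al. (2020).

**Definition 2.1 (Sequences and contexts).** The vocabulary $V$ is a finite set with $|V|\ge2$ that contains a termination token $\langle\text{eos}\rangle$. A sequence $Y=(y_1,y_2,\ldots)$ stops at its first $\langle\text{eos}\rangle$, and has length $|Y|=\infty$ if there is none. It is generated given a context $C$, drawn from an arbitrary distribution $p(C)$.

### 2.1 Recurrent Language Models

**Definition 2.2 (Recurrent language model).** A recurrent language model is a neural network with states $h_0=g_\theta(C)$ and $h_t=f_\theta(y_t,h_{t-1})$, and conditionals

$$
p_\theta(y_t=v\mid y_{<t},C)=\frac{\exp(u_v^\top h_{t-1}+c_v)}{\sum_{v'\in V}\exp(u_{v'}^\top h_{t-1}+c_{v'})},
$$

such that $y_i$ and $y_j$ are dependent given $C$ for all $i<j$. We index the states so that $h_{t-1}$ is the state after reading $y_{<t}$.

**Remark 2.1.** The dependence condition needs a convention for sequences that end before position $j$. If they are padded with blanks, the condition is automatic, because $y_i=\langle\text{eos}\rangle$ and $y_j=\langle\text{eos}\rangle$ are disjoint events of positive probability. Even a unigram model would then qualify, although the condition is meant to exclude Markov models.

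We therefore also prove dependence *given $|Y|\ge j$* whenever $|V|\ge3$. For $|V|=2$, this conditioning makes $y_i$ constant in every model, so only the padded reading applies.

### 2.2 Decoding Algorithms

A decoding algorithm $\mathcal F$ builds a sequence from left to right using $p_\theta$ and $C$. We write $q_{\mathcal F}$ for the distribution of its output. The theorem concerns the following incomplete algorithms.

**Definition 2.3 (Incomplete decoding by rank).** An algorithm $\mathcal F$ is *incomplete by rank* if each token that it appends to a prefix $y_{<t}$ is among the $|V|-1$ most likely tokens under $p_\theta(\cdot\mid y_{<t},C)$.

## 3 Inconsistency of a Decoding Algorithm

**Definition 3.1 (Consistency).** A model is consistent if $p_\theta(|Y|=\infty)=0$. A decoding algorithm is consistent with respect to such a model if $q_{\mathcal F}(|Y|=\infty)=0$. Both probabilities are averaged over $p(C)$.

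The next statement is Theorem 3.4 of Welleck et al. (2020), with the size of the model and its length distribution made explicit.

**Theorem 3.1 (Inconsistency of incomplete decoding).** *Let $0<\varepsilon<1/|V|$. There is a recurrent language model $p_\theta$ with one hidden unit such that, for every context $C$,*

1. *$p_\theta(|Y|>t\mid C)=(1-\varepsilon)^t$ for all $t\ge0$;*
2. *$q_{\mathcal F}(|Y|=\infty\mid C)=1$ for every $\mathcal F$ that is incomplete by rank.*

*In particular, under every context distribution, $p_\theta$ is consistent and $q_{\mathcal F}(|Y|=\infty)=1$.*

*Proof.* For a token $w\ne\langle\text{eos}\rangle$, let $\pi_w$ be the uniform distribution on $V$ with some mass moved from $\langle\text{eos}\rangle$ to $w$:

$$
\pi_w(\langle\text{eos}\rangle)=\varepsilon,\qquad \pi_w(w)=\frac2{|V|}-\varepsilon,\qquad \pi_w(v)=\frac1{|V|}\ \text{ otherwise}.
$$

Fix tokens $a,b\neq\langle\text{eos}\rangle$, distinct if $|V|\ge3$. **The model draws from $\pi_b$ until $a$ has occurred, and from $\pi_a$ afterwards.** One ReLU unit computes it:

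$$
h_0=1,\qquad h_t=\max\{0,\;h_{t-1}-\mathbb 1(y_t=a)\},\qquad c_v=\log\pi_a(v),\qquad u_v=\log\frac{\pi_b(v)}{\pi_a(v)}.
$$

Indeed, the state is $1$ before the first $a$ and $0$ after it, and the corresponding logits are $\log\pi_b$ and $\log\pi_a$.

*The model stops.* After every prefix, $\langle\text{eos}\rangle$ has probability exactly $\varepsilon$. This gives (1).

*The decoder does not.* Each of the other $|V|-1$ tokens has probability at least $1/|V|>\varepsilon$, so $\mathcal F$ never appends $\langle\text{eos}\rangle$. This gives (2).

*All positions are dependent.* By Remark 2.1, we may assume $|V|\ge3$. Fix $i<j$, and condition on $C$ and on $|Y|\ge j$, an event determined by $y_{<j}$. The probability that $y_j=a$ is $\pi_a(a)$ if $y_{<j}$ contains $a$, and is the smaller number $\pi_b(a)$ otherwise. The second case has positive probability, since it includes the prefix $b\cdots b$, but it cannot occur when $y_i=a$. Hence

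$$
\Pr(y_j=a\mid y_i=a)=\pi_a(a)>\Pr(y_j=a).\qquad\blacksquare
$$

**Remark 3.1.** For $|V|\ge3$, changing any one token of a prefix $b\cdots b$ to $a$ changes the next-token distribution. Thus every earlier position influences the prediction, and the model is not Markov of any finite order. Appendix B gives a non-Markov example for $|V|=2$ as well.

## 4 Scope of the Construction

The proof of the theorem is complete. We add two observations, proved in Appendix A, to show that the construction covers the decoders and the architecture of the original paper.

**Common decoders.** The usual algorithms are all incomplete by rank on our model.

**Corollary 4.1.** *On the model of Theorem 3.1, none of the following terminates: greedy decoding, top-$k$ sampling with $k<|V|$, beam search of width $k<|V|$, and nucleus sampling with threshold $\mu<1-\varepsilon$.*

Since $\varepsilon$ can be arbitrarily small, every threshold $\mu<1$ is covered.

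**Choice of activation.** The theorem does not prescribe an activation function, but the original example uses $\tanh$. Our example also belongs to that family.

**Proposition 4.2.** *The model of Theorem 3.1 is computed exactly by a $\tanh$ recurrent network (Elman, 1990) with two hidden units.*

## 5 Conclusion

We reproved the inconsistency of incomplete decoding with a model that remembers only whether one token has appeared. A constant, lowest-ranked termination probability makes the model stop and keeps the decoder from stopping. One permanent exchange of two other probabilities supplies all the dependence that a recurrent language model requires.

## References

T. L. Booth and R. A. Thompson. 1973. Applying probability measures to abstract languages. *IEEE Transactions on Computers*, C-22(5).

Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. In *NAACL-HLT*.

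E. Choi, K. Cho, and C. Lee. 2023. A non-monotonic self-terminating language model. In *ICLR*. arXiv:2210.00660.

L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell. 2023. A measure-theoretic characterization of tight language models. In *ACL*. arXiv:2212.10502.

J. L. Elman. 1990. Finding structure in time. *Cognitive Science*, 14(2).

A. Fan, M. Lewis, and Y. Dauphin. 2018. Hierarchical neural story generation. In *ACL*.

A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. 2020. The curious case of neural text degeneration. In *ICLR*.

M. L. Minsky. 1954. *Neural Nets and the Brain Model Problem*. Ph.D. thesis, Princeton University.

A. Svete and R. Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. In *EMNLP*. arXiv:2310.05161.

S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. In *EMNLP*, pages 5553–5568. arXiv:2002.02492.

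## A Proofs for Section 4

*Proof of Corollary 4.1.* Greedy decoding and top-$k$ sampling with $k<|V|$ are incomplete by rank by definition.

Nucleus sampling draws from the shortest initial segment of the ranking whose mass exceeds $\mu$. The first $|V|-1$ tokens already have mass $1-\varepsilon>\mu$, so this segment omits $\langle\text{eos}\rangle$.

Beam search keeps the $k$ most probable one-token extensions of its current prefixes. The extension of a prefix by $\langle\text{eos}\rangle$ is strictly less probable than the other $|V|-1\ge k$ extensions of the same prefix, so it is never kept. $\blacksquare$

*Proof of Proposition 4.2.* Put $\phi(z)=(\tanh z,\tanh 2z)^\top$. The ratio $\tanh 2z/\tanh z=2/(1+\tanh^2z)$ takes different values at $z=1$ and $z=2$, so $\phi(1)$ and $\phi(2)$ are linearly independent. Choose $r\in\mathbb R^2$ with $r^\top\phi(1)=r^\top\phi(2)=1$, and set

$$
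h_0=\mathbf 0,\qquad h_t=\phi\big(r^\top h_{t-1}+\mathbb 1(y_t=a)\big).
$$

This is a $\tanh$ network with recurrent matrix $(1,2)^\top r^\top$. Since $\phi(0)=\mathbf 0$, induction shows that $r^\top h_t$ is $0$ before the first $a$ and $1$ after it. The output parameters $c_v=\log\pi_b(v)$ and $u_v=r\log\big(\pi_a(v)/\pi_b(v)\big)$ therefore give the required conditionals. $\blacksquare$

## B A Non-Markov Example on Two Tokens

For $V=\{a,\langle\text{eos}\rangle\}$, the model of Theorem 3.1 is memoryless. To obtain a non-Markov example, take $h_0=1$ and $h_t=\tanh h_{t-1}$, with logits $h_{t-1}$ for $a$ and $0$ for $\langle\text{eos}\rangle$.

Since $0<\tanh x<x$ for $x>0$, the termination probability $1/(1+e^{h_{t-1}})$ increases strictly with $t$ and stays in $[1/(1+e),\,1/2)$. Strict increase rules out every finite Markov order. The lower bound gives $p_\theta(|Y|>t\mid C)\le(e/(1+e))^t\to0$, so the model is consistent. The upper bound keeps $\langle\text{eos}\rangle$ last, so every algorithm that is incomplete by rank outputs $aaa\cdots$.
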